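# On the identifiability of normalized independent sources in blind spectral unmixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Material abundances sum to one, so they cannot be independent. A natural model for them divides independent positive amounts by their sum. Existing identifiability results require special distributions or data that spread far towards the boundary of the simplex. In this article, it is proved that neither is needed. Suppose that there are at least four materials with linearly independent spectra, and that the amounts are independent, strictly positive and non-constant. Then the law of the data determines the spectra up to order and scale. The laws of the amounts are otherwise arbitrary, and each pixel may carry an unknown positive gain that depends on the amounts. With such gains and real mixing matrices, the statement fails for three sources. For amounts without atoms, mutual information minimized over the gain is shown to vanish exactly at the separating matrices, and a strongly consistent estimator is given. Finally, four spectral bands identify any number of materials, provided that the amounts are bounded away from zero and infinity, the spectra are non-negative and in convex position, and two explicit general position conditions hold.

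**Keywords:** Dependent component analysis, Blind spectral unmixing, Identifiability, Darmois–Skitovich theorem, Compositional data

## 1 Introduction

In blind source separation, a mixing matrix has to be found from the mixtures alone. For independent sources, Comon [1] showed that this is possible when at most one source is Gaussian. In spectral unmixing the sources are fractions of a pixel, and the constraint on their sum rules out independence [2]. Caiafa [3] considered the model

$$X=AS,\qquad S_i=\frac{N_i}{N_1+\dots+N_n},\tag{1}$$

where the columns of $A\in\mathbb R^{m\times n}$ are the material spectra and the amounts $N_i$ are independent. In the terminology of Aitchison [4], $S$ is a composition with an independent basis.

Illumination also varies between pixels [5], so we study the more general model

$$X=\gamma AN.\tag{2}$$

The gain $\gamma>0$ may depend on $N$ in any way. Thus only the ray through $AN$ is observed. We ask whether the law of this ray determines $A$.

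Section 2 states the main theorem and describes the cone spanned by the data. Sections 3 and 4 prove the theorem. Section 5 gives a valid objective function, Section 6 treats more sources than sensors, Section 7 contains examples, and Section 8 concludes.

### Notation and assumptions

An *amount vector* is a random vector whose coordinates are independent, strictly positive and non-constant. We write $[x]$ for the ray through $x$, and $\overset d=$ for equality in law. The end points of the support of $N_i$ are $0\le a_i<b_i\le\infty$, and

$$U=\{i:b_i<\infty\},\qquad L=\{j:a_j>0\}.$$

A source outside $U\cup L$ is called *free*.

We use the Darmois–Skitovich theorem in the following form [1]. If $M$ has independent, non-constant, non-Gaussian coordinates, $B$ is invertible, and $BM$ has independent coordinates, then $B$ has exactly one non-zero entry in each row and column.

### A motivation for this work: highly mixed scenes

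It was shown in [3] that sources obeying the linear conditional expectation (LCE) law are stationary points of many objective functions. That result is local, and does not say whether another matrix explains the same data. Moreover, model (1) obeys the LCE law for identically distributed amounts, but not for all amounts (Section 7).

The difficulty is greatest in highly mixed scenes. If the intervals $[a_i,b_i]$ are short, the data fill a small region deep inside the simplex. There are no pure pixels, and the smallest enclosing simplex is far from the true one.

### Relationship with previous works and new contributions

Geometric identifiability results need pure or nearly pure pixels [6, 7], or sufficiently spread abundances [8, 9]. Probabilistic results fix the form of the law, which is uniform in [10] and Dirichlet in [11]. The closest result that we know is that of Arabshahi and Anandkumar [12]. They recover $A$ in polynomial time in model (1) when the amounts are infinitely divisible, with Laplace exponents proportional to one given function. For uncorrelated dependent sources, generic identifiability is proved in [13, 14], the latter under the uncorrelated LCE law.

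This article makes three contributions.

1. Theorem 1 identifies $A$ for every amount vector with $n\ge4$, when $A$ has full column rank. It needs no parametric form, moments, genericity or spread.
2. Theorem 2 gives a globally valid objective function and a consistent estimator, when the amounts also have no atoms.
3. Theorem 3 identifies any number of materials from four bands, in highly mixed scenes with spectra in convex and general position.

Reading a mixing matrix from the shape of the support is the idea behind geometric separation [15] and bounded component analysis [16]. Here the support is seen in perspective, and the spectra appear as vanishing points. This settles only some cases. The cancellation of a common factor in Lemma 3 follows Kotlarski [17], and Lemma 5 is in the spirit of Lukacs [18].

## 2 Detection of sources from the data cone

**Theorem 1.** *Let $A$ and $A'$ be real matrices of full column rank, and let $N$ and $M$ be amount vectors, with $N$ of dimension $n\ge4$. If $[AN]\overset d=[A'M]$, then the columns of $A'$ are those of $A$, up to order and positive factors.*

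The data span both column spaces, so we may assume that both matrices are $n\times n$. We then have two *descriptions* of one random ray.

- The first has columns $e_1,\dots,e_n$ and dual coordinates $x_1,\dots,x_n$, with $[x]\overset d=[N]$.
- The second has columns $e'_i$ and coordinates $y_i$, with $[y]\overset d=[M]$. Its end points and index sets carry primes.

Sources can be relabelled and rescaled, and all the $y_i$, or all the $M_i$, can be multiplied by a common positive constant. It suffices to match the columns as lines, because positivity then fixes their signs.

Let $K$ be the smallest closed convex cone containing the ray almost surely. It is common to both descriptions. A *facet form* of a cone is a non-negative linear form defining a facet, taken up to a positive factor. It is *isolated* if it is not a linear combination of the other facet forms.

A *box cone* is the closed cone over a product of $r$ segments and some half-lines, lying in an affine subspace that misses the origin. In suitable coordinates it is

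$$t_0\ge0,\qquad 0\le t_k\le t_0\ \ (1\le k\le r),\qquad t_k\ge0\ \ (k>r).$$

It is simplicial if $r\le1$. If $r\ge2$ we call it *rigid*, because it determines its *axes*, the lines parallel to the factors. Indeed, the half-lines give the isolated facet forms, and the segments give the pairs of facets that meet in codimension greater than two. Each axis is the line annihilated by the facet forms of all the other factors.

A description is *simple* if $L=\emptyset$, or $|U|\le1$, or $|U\cup L|\le2$.

**Lemma 1.** *Let $n\ge3$.*

*(a) $K=\{x\ge0:\ x_i/b_i\le x_j/a_j\text{ for all }i\in U,\ j\in L\}$.*

*(b) For distinct $i\in U$ and $j\in L$, equality in this constraint defines a facet $K_{ij}$, called a ratio facet. It is a box cone with $r=|U\setminus\{i,j\}|$ and with factors parallel to $e_k$, $k\ne i,j$.*

*(c) $K$ is simplicial if and only if the description is simple. If it is not simple, the remaining facets are $\{x_k=0\}$ for $k\notin L$, and each is the cone of the description with source $k$ deleted. The isolated facet forms are then the $x_k$ with $k$ free. If there is no free source, the number of facets is*

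$$2(n-1)+\Delta,\qquad \Delta=(|U|-2)(|L|-1).\tag{3}$$

*Proof.* The closed convex hull of the support of $N$ is the box $\prod[a_i,b_i]$. For $x>0$, the point $x/u$ lies in this box exactly when $x_i/b_i\le u\le x_j/a_j$ for all $i\in U$, $j\in L$. Taking closures gives (a). On $K_{ij}$ the value of $u$ is forced, and $x/u$ lies in the face $\{x_i=b_i,\ x_j=a_j\}$. This gives (b).

For a simple description, (a) reduces to $z_1,\dots,z_n\ge0$ in one of three ways.

- **Type O.** There is no ratio facet, and $z=x$.
- **Type H.** There is a ratio facet, and either $U=\{h\}$, or $U=\{h,j\}$ and $L=\{j\}$. Then $z_h=x_h$ and $z_k=x_k-c_kx_h$ for $k\ne h$, where $c_k=a_k/b_h$.
- **Type D.** $U=L=\{i,j\}$. Then $z_i=x_i-a_ix_j/b_j$, $z_j=x_j-a_jx_i/b_i$, and $z_k=x_k$ otherwise.

Suppose now that the description is not simple. For $k\in L$, the equation $x_k=0$ forces another coordinate to vanish, so it does not define a facet. For $k\notin L$, it leaves exactly the constraints on the other sources. Hence there are $|U||L|-|U\cap L|+n-|L|$ facets. This equals (3) when $n=|U\cup L|$.

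If $k$ is free, no other facet form involves $x_k$, so $x_k$ is isolated. Every other facet form involves only indices from some triple $T\subset U\cup L$ with $|T\cap U|\ge2$ and $T\cap L\ne\emptyset$. By (3), the cone of the three sources in $T$ has at least four facets. Any three of their forms are linearly independent, so none is isolated. These are also facet forms of $K$. Hence the given form is not isolated, and $K$ is not simplicial. ∎

Two remarks on conditioning will be used throughout.

First, the event $x_j/x_i\le a_j/b_i+\varepsilon$ has positive probability. As $\varepsilon\to0$, it forces $(N_i,N_j)\to(b_i,a_j)$ uniformly. We call this *pinning at $K_{ij}$*.

Second, suppose that $e_k$ and $e'_k$ are parallel for all $k\in J$. Then $(x_i)_{i\notin J}$ and $(y_i)_{i\notin J}$ span the same space of forms. Conditioning on ratios of these forms leaves the laws of $N_J$ and $M_J$ unchanged, and leaves them independent of the other amounts in their descriptions.

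**Lemma 2.** *Let each factor $R,R',R_l$ be non-negative and independent of what it multiplies.*

*(a) If $V\neq0$ is a random vector and $R_lV\to Y$ in law, then $Y\overset d=RV$ for some $R$.*

*(b) If $V_1,V_2$ are independent and positive, and $RV_1,RV_2$ are independent, then $R$ is constant.*

*(c) If $V,V'$ are positive, $V\overset d=RV'$ and $V'\overset d=R'V$, then $R$ is constant.*

*Proof.* (a) The sequence $R_l$ is tight, so it has a convergent subsequence.

(b) The covariance of $\arctan RV_1$ and $\arctan RV_2$ equals that of $g_1(R)$ and $g_2(R)$, where $g_i(r)=E\arctan rV_i$ is strictly increasing. It is positive unless $R$ is constant.

(c) The characteristic functions of $\log R$ and $\log R'$ have product one near zero. Both therefore have modulus one there. ∎

Source $k$ is *shared* if $e_k=e'_k$ and $x_k=y_k$.

**Lemma 3.** *The conclusion of Theorem 1 holds in each of these situations:*

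*(i) one source is shared, and each description has a ratio facet not involving it;*

*(ii) two sources are shared, and one description has a ratio facet involving neither.*

*Proof.* Let $\hat M$ be the vector $\sum M_le'_l$ written in the coordinates $x$. Let $k$ be shared, and let $K_{ij}$ be the given facet of the first description. Pin at $K_{ij}$ in the identity $N_k/N_i\overset d=M_k/\hat M_i$. Lemma 2(a) gives $N_k\overset d=RM_k$.

In (i), the symmetric argument and Lemma 2(c) show that $R$ is constant. In (ii), we pin both shared sources at once and use Lemma 2(b). After rescaling $M$, we thus have $M_k\overset d=N_k$.

Now condition on the ray $\theta$ of the coordinates other than $x_k$. Near zero we can cancel the characteristic function of $\log N_k$. So, for almost every $\theta$, the conditional characteristic functions of $\log N_i$ and $\log\hat M_i$ agree near zero.

Given $\theta$, we have $a_j\theta_i/\theta_j\le N_i\le b_i$. The two conditional laws have the same moments, and one has compact support, so they coincide. Therefore $N\overset d=\hat M$. Positive non-constant variables are not Gaussian, so the Darmois–Skitovich theorem finishes the proof. ∎

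## 3 Non-simplicial cone case

**Proposition 1.** *Theorem 1 holds if $K$ is not simplicial.*

*Proof.* By Lemma 1, the cone tells us whether there is a free source. If there is none, it determines $\Delta$. When $\Delta=0$, either $|L|=1$ and $K$ is a cone over a cube, with no simplicial facet, or $|U|=2$ and the ratio facets are simplicial. Both descriptions therefore fall into the same one of the following cases.

**Case 1: there is a free source $k$.** The form $x_k$ is isolated, and $e_k$ spans the line annihilated by all other facet forms. Thus the source is shared, and Lemma 3(i) applies.

**Case 2: no free source and $\Delta>0$.** We show that $K$ alone determines the columns. Here $|U|\ge3$ and $|L|\ge2$.

Assume first that $(n,|U|)\ne(4,3)$. A facet $\{x_k=0\}$ is the cone of a non-simple description without free sources, so it has no isolated form. If it were rigid, it would be a cone over a cube and would have $2(n-2)$ facets. By (3), this forces $|U|=3$. The reduced description then has simplicial ratio facets, which is possible for this cube only if $n=4$. Hence every rigid facet is a ratio facet, and its axes are columns.

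Conversely, every $e_k$ is an axis of a rigid facet $K_{ij}$. If $|U|\ge4$, take $j\in L\setminus\{k\}$ and $i\in U\setminus\{j,k\}$. If $|U|=3$ and $n\ge5$, take $j\notin U\cup\{k\}$ and $i\in U\setminus\{k\}$.

Now let $n=4$ and $U=\{1,2,3\}$. This subcase is distinguished from $|U|=4$ by the presence of simplicial facets, which are the $K_{ij}$ with $j\le3$. They all contain $e_4$. The facets that miss $e_4$ are $K_{14},K_{24},K_{34}$, whose axes are $e_1,e_2,e_3$. It remains to recognize $e_4$.

If two of the indices $1,2,3$ lie in $L$, say $1$ and $2$, then $K_{12}\cap K_{21}$ is the ray $e_4$. So $e_4$ is the only ray common to the simplicial facets.

Otherwise, say $L=\{1,4\}$. The simplicial facets share two extreme rays, $e_4$ and $v=(a_1,b_2,b_3,a_4)$. Among the facets missing $v$ are $K_{14}$, with axes $e_2,e_3$, and $\{x_3=0\}$, with axes $e_1$ and $(b_1,b_1b_2/a_1,0,a_4)$. These are four different axes, whereas the facets missing $e_4$ have only three. This identifies $e_4$.

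**Case 3: no free source and $L=\{n\}$.** After scaling, $K=\{0\le x_k\le x_n,\ k<n\}$. Matching opposite facets, we may assume that $y_n=x_n$ and that each $y_k$ is either $x_k$ or $x_n-x_k$.

The bounded variables $x_k/x_n=N_k/N_n$ are positively correlated, and so are the $y_k/y_n$. Hence either $y=x$, or $y_k=x_n-x_k$ for every $k<n$.

In the latter case, pinning at $K_{1n}$ gives

$$(1-N_2,\,1-N_3)\overset d=R\,(M_2,M_3).$$

By Lemma 2(b), $R$ is constant. Since $a_2=0$ and $b'_2=1$, it equals one. Thus $EN_2+EM_2=1$. But $N_n$ and $M_n$ are non-constant and at least one, so

$$1=E\frac{x_2}{x_n}+E\frac{y_2}{y_n}=EN_2\,E\frac1{N_n}+EM_2\,E\frac1{M_n}<EN_2+EM_2,$$

a contradiction.

**Case 4: no free source and $U=\{1,2\}$.** Scale both descriptions so that $b_1=b_2=1$ and $a_k=1$ for $k\ge3$. Then $K$ is generated by $e_3,\dots,e_n$ and

$$v_1=(1,a_2,1,\dots,1),\qquad v_2=(a_1,1,1,\dots,1),\qquad w=(1,\dots,1).$$

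These $n+1$ vectors satisfy the single relation

$$(1-a_1)v_1+(1-a_2)v_2=(1-a_1a_2)w+(1-a_1)(1-a_2)\sum_{k\ge3}e_k.$$

So all of them are extreme. Since $n\ge4$, the pair $\{v_1,v_2\}$ is recognized as the shorter side of the relation. After relabelling, the following equalities of rays hold: $v'_i=v_i$ for $i=1,2$, $e'_k=e_k$ for $k\ge4$, and $(w',e'_3)$ is either $(w,e_3)$ or $(e_3,w)$.

The facet that misses $v_2$ and $e_n$ has the form $x_n-x_1$. Scale $y$ so that $y_n-y_1=x_n-x_1$. Likewise $y_n-y_2$ is a multiple of $x_n-x_2$, and evaluation at $e_n$ shows that they are equal. Hence $y_1-y_2=x_1-x_2$.

For $t$ in the support of $N_2$, put $p_t=(1,t,1,\dots,1)$. Condition the ray of $(x_1,\dots,x_{n-1})$ to approach the corresponding ray of $p_t$. This pins $N_1$ at one. Also,

$$\frac{y_n}{x_1}=\frac{y_3}{x_1M_3}\,M_n,\qquad \frac{y_1}{y_3}\le\frac1{M_3}\le1.$$

With $Z=N_n-1$ and $Z'=M_n-1$, a subsequential limit gives

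$$Z+y_1(p_t)\overset d=W_t\,(1+Z'),\qquad y_1(p_t)\le W_t\le y_3(p_t),\tag{4}$$

where $W_t$ is independent of $Z'$. At $t=a_2$ we have $p_t=v_1$, and the two bounds coincide. Thus $Z\overset d=\lambda Z'$, where $\lambda=y_1(v_1)>0$.

*Suppose that $w'=w$.* The bounds in (4) also coincide at $t=1$. It follows that $y_1(w)=y_1(v_1)$, that is, $y_1(e_2)=0$. Both $e_2$ and $e'_2$ lie in the plane of $v_1$ and $w$, and $y_1$ annihilates both. They are therefore parallel. By symmetry, so are $e_1$ and $e'_1$, and all columns agree.

*Suppose that $e'_3=w$.* Then $y_1(w)=0$. Matching facets gives

$$y_3-y_1=\kappa_1(x_2-a_2x_1),\qquad y_3-y_2=\kappa_2(x_1-a_1x_2),$$

with $\kappa_1,\kappa_2>0$. The identity $y_1-y_2=x_1-x_2$ yields $\kappa_1=1-\kappa_2a_1$ and, on evaluation at $v_1$, $\lambda=(1-a_2)/(1-a'_2)$. Therefore

$$\rho:=y_3(w)/\lambda=(1-\kappa_2a_1)(1-a'_2).$$

By (4) at $t=1$, the variable $Z'$ is stochastically at most $\rho(1+Z')$. If $\rho<1$, iteration shows that $Z'$ is bounded, although $n\notin U'$. Hence $a_1=a'_2=0$, and by symmetry $a_2=0$. So $\lambda=\kappa_1=1$, and (4) becomes

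$$N_n-t\overset d=W_tN_n,\qquad 1-t\le W_t\le1.$$

Since $N_2>0$ and $a_2=0$, there are positive support points $t\to0$. Put $\mu_k=EN_n^{-k}$. Moments of order $-k$ give

$$t\,\mu_{k+1}/\mu_k=E(1-W_t)+O(t^2),\qquad k=1,2.$$

Thus $\mu_2^2=\mu_1\mu_3$. This is equality in the Cauchy–Schwarz inequality, so $N_n$ is constant, a contradiction. ∎

## 4 Simplicial cone case

Both descriptions now have type O, H or D. We label and scale them so that they have the same facet forms $z_1,\dots,z_n$.

The *core* $C$ of a description is $\emptyset$, $\{h\}$ or $\{i,j\}$, according to its type. Columns with indices outside the core are the corresponding extreme rays of $K$. We call $(i,j)$ a *ratio pair* if $K_{ij}$ is a ratio facet. This facet is then $\{z_j=0\}$, and

$$i\in C\subset\{i,j\},\qquad U\subset\{i,j\}.$$

Each element of the core is the first entry of some ratio pair. Conditioning on $z_j\le\varepsilon z_i$ is pinning at $K_{ij}$. In the limit,

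$$z_i(N)\to s,\qquad z_k(N)\to N_k-a_k\quad(k\ne i,j),\tag{5}$$

for a constant $s>0$.

**Lemma 4.** *Let $n\ge4$, $d\in\mathbb R^{n-2}\setminus\{0\}$ and $\beta\ge0$. The direction of $(N_3,\dots,N_n)+(N_1-\beta N_2)d$ is not independent of $N_1/N_2$.*

*Proof.* Let $g(t)$ be the expected cosine of the angle between $d$ and $(N_3,\dots,N_n)+td$, with the cosine set to zero at the zero vector. The cosine is non-decreasing in $t$. It is strictly increasing when $(N_3,\dots,N_n)$ is not parallel to $d$, which has positive probability. So $g$ is strictly increasing.

Both $g(N_1-\beta N_2)$ and $\arctan(N_1/N_2)$ are strictly increasing in $N_1$ and non-increasing in $N_2$. Chebyshev's covariance inequality, applied to each variable in turn, shows that their covariance is positive. ∎

**Lemma 5.** *Let $(1,2)$ be a ratio pair, let $\zeta_l=z_l(N)$, and let $R>0$ be independent of $(N_1,N_2)$. Then $R\zeta_1$ and $R\zeta_2$ cannot be independent positive variables with $R\zeta_1$ unbounded.*

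*Proof.* Suppose that they are.

In type H, $\zeta_1=N_1\le b_1$ and $\zeta_2\ge N_2-a_2$. Condition on $R\zeta_1>t$. This does not change the law of $N_2$ or of $R\zeta_2$, and it gives $R\zeta_2\ge t(N_2-a_2)/b_1$. As $t$ is arbitrarily large, this is impossible.

In type D, both $\zeta_l$ are bounded by some $\beta$, and both exceed some $\delta>0$ on an event of probability $\pi>0$. Independence gives

$$\pi P(R>t/\delta)\le P(R\zeta_1>t)\,P(R\zeta_2>t)\le P(R>t/\beta)^2.$$

Iterating, we find that $R$ has all positive moments. For $p,q>0$, therefore,

$$\Phi(p,q):=\log E\zeta_1^p\zeta_2^q=\log E(R\zeta_1)^p+\log E(R\zeta_2)^q-\log ER^{p+q}.$$

So $\partial_p\partial_q\Phi$ depends only on $p+q$. As $k\to\infty$, the convex functions $\Phi(kp,kq)/k$ converge locally uniformly to

$$H(p,q)=\operatorname{ess\,sup}\,(p\log\zeta_1+q\log\zeta_2).$$

Hence the distribution $\partial_p\partial_qH$ is invariant along the lines $p+q=\text{const}$.

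The function $p\log z_1+q\log z_2$ is concave on $[a_1,b_1]\times[a_2,b_2]$. Since $a_1a_2<b_1b_2$, both of its partial derivatives at the corner $b=(b_1,b_2)$ are positive for all $(p,q)$ in a non-empty open cone $\Gamma$. On $\Gamma$ the maximum is attained at $b$, so

$$H(p,q)=p\log z_1(b)+q\log z_2(b).\tag{6}$$

Every line $p+q=\text{const}>0$ meets $\Gamma$. Thus $\partial_p\partial_qH=0$ on the whole quadrant, and $H$ is a function of $p$ plus a function of $q$. Since $\Gamma$ projects onto both half-axes, (6) holds everywhere.

Letting $q\to0$ gives $\operatorname{ess\,sup}\zeta_1=z_1(b)=b_1-a_1$. But this supremum is $b_1-a_1a_2/b_2$, which is larger. ∎

**Proposition 2.** *Theorem 1 holds if $K$ is simplicial.*

*Proof.* If both descriptions have type O, their columns are the extreme rays of $K$. Assume otherwise.

**Step 1: a ratio pair of one description contains the core of the other.** Say that $(1,2)$ is a ratio pair of the first description and $C'\subset\{1,2\}$. The columns $e_3,\dots,e_n$ are then common. For $k\ge3$,

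$$x_k=z_k+c_kz_1,\qquad y_k=z_k+c'_kz_{h'},$$

where $h'\in\{1,2\}$, and the coefficients vanish outside type H.

If the second description has type H with $h'=2$, pin at $K_{12}$ in the ratios $y_k/z_1$. By (5) and Lemma 2(a),

$$(N_k-a_k)_{k\ge3}\overset d=R\,(M_k)_{k\ge3}.$$

Lemma 2(b) shows that $R$ is a constant, necessarily positive. So $a'_k=0$, and $c'_k=0$, for all $k\ge3$.

In every case we now have $y_k=x_k+(c'_k-c_k)z_1$ for $k\ge3$. By the second description, the direction of $(y_3,\dots,y_n)$ is independent of $x_1/x_2$. Lemma 4 gives $c'_k=c_k$. Sources 3 and 4 are shared, and Lemma 3(ii) applies.

It remains to show that the hypothesis of Step 1 always holds. Suppose that it fails. Then both cores are non-empty, and there are ratio pairs $(i,j)$ and $(i',j')$ of the two descriptions with

$$i\notin\{i',j'\},\qquad i'\notin\{i,j\}.\tag{7}$$

To find them, start with any $(i,j)$, choose $i'\in C'\setminus\{i,j\}$, and complete it to a ratio pair. If $i=j'$, the first description must have type D, and we exchange $i$ and $j$.

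**Step 2: pairs satisfying (7) cover all indices.** Suppose that $k\notin\{i,j,i',j'\}$. The column $e_k$ is then common. Take a support point $t>a_{i'}$ of $N_{i'}$ and put $\tau=(t-a_{i'})/s$. By (5) and (7), the event

$$z_j\le\varepsilon z_i,\qquad z_{j'}\le\varepsilon z_{i'},\qquad |z_{i'}/z_i-\tau|\le\varepsilon$$

has positive probability. It pins both descriptions. Computing the limit law of $z_k/z_i$ in both, we obtain

$$(N_k-a_k)/s\overset d=\tau\,(M_k-a'_k)/s'.$$

This can hold for only one value of $\tau$. But $i'\notin U$, so infinitely many values are available, a contradiction.

**Step 3: the remaining configuration.** Now $n=4$, and we may take $(i,j)=(1,2)$ and $(i',j')=(3,4)$.

The first description has no ratio pair $(1,l)$ with $l\in\{3,4\}$. Otherwise, the other element $l'$ of $\{3,4\}$ would lie in $C'$, and the pairs $(1,l)$ and $(l',l)$ would contradict Step 2. Hence $z_3=x_3$ and $z_4=x_4$. Symmetrically, $z_1=y_1$ and $z_2=y_2$.

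Pin the second description at $(3,4)$ in the ratios $(z_1,z_2)/z_3$. In the first description this conditions only $N_3$ and $N_4$. Lemma 2(a) gives

$$(M_1,M_2)\overset d=R\,\big(z_1(N),z_2(N)\big).$$

Since $M_1$ is unbounded, this contradicts Lemma 5. ∎

Propositions 1 and 2 prove Theorem 1.

## 5 A valid objective function

Let $A$ be square, as it is after projection onto the span of the data. Call $W$ *separating* if $WA$ is a permutation matrix times a positive diagonal matrix. Let $I(Y)$ be the Kullback–Leibler divergence of the law of $Y$ from the product of its marginals. For invertible $W$ with $WX>0$ almost surely, define

$$\Psi(W)=\inf_g I(g\,WX).$$

The infimum runs over all positive random variables $g$ jointly distributed with $X$. This is the contrast of [1], minimized over the gain.

For a sample version, put $\Lambda(y)=(\log(y_k/y_n))_{k<n}$. Let $\mathcal P$ be the set of laws of $\Lambda(M)$, where $M$ has independent positive coordinates, possibly constant.

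Given independent copies $X_1,\dots,X_T$ of $X$, call an invertible $W$ with unit rows *feasible* if two conditions hold:

- $WX_t>0$ for every $t$;
- the empirical law of $\Lambda(WX_t)$ is within Kolmogorov distance $T^{-1/3}$ of $\mathcal P$.

Choose a feasible $W_T$ whose absolute determinant is at least half the supremum over feasible matrices.

**Theorem 2.** *In model (2), let $A$ be invertible, let $n\ge4$, and let $N$ be an amount vector whose coordinates have no atoms. Then $\Psi(W)=0$ if and only if $W$ is separating. Almost surely, $W_T$ exists for all large $T$, and its distance from the separating matrices tends to zero.*

*Proof.* The set $\mathcal P$ is weakly closed. Indeed, scale $M$ so that $M_n$ has median one. Then

$$P(|\log M_k|>t)\le2P(|\log(M_k/M_n)|>t),\qquad k<n.$$

So tightness of $\Lambda(M)$ implies tightness of $\log M$, and independence passes to the limit.

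If the law of $\Lambda(WX)$ lies in $\mathcal P$, then $[WX]\overset d=[M]$. By Lemma 6 in the Appendix, no $M_k$ is constant. By Theorem 1, $W$ is separating.

For separating $W$, the choice $g=1/\gamma$ gives $\Psi(W)=0$. Conversely, if $\Psi(W)=0$, Pinsker's inequality shows that the law of $\Lambda(WX)$ is a total variation limit of members of $\mathcal P$. Hence it lies in $\mathcal P$.

Kiefer's inequality [19] bounds the probability that an empirical distribution function on $\mathbb R^{n-1}$ deviates by more than $u$ by $Ce^{-cTu^2}$. So, almost surely, a fixed separating matrix with unit rows is eventually feasible. Consequently every limit point $W$ of $W_T$ is invertible.

The empirical laws of the rays converge weakly, so $WX\ge0$ almost surely. Hyperplanes have probability zero, so $WX>0$. Along the subsequence, the empirical law of $\Lambda(W_TX_t)$ therefore converges to the law of $\Lambda(WX)$. Feasibility and closedness put this law in $\mathcal P$. Every limit point is thus separating, and compactness finishes the proof. ∎

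## 6 More sources than sensors

For pure-pixel data, underdetermined mixtures are treated in [6]. The next result needs no pure pixels, and it places no bound on $n$ in terms of $m\ge4$.

**Theorem 3.** *In model (2), let $n\ge4$. Let $A$ have non-negative entries, with any four of its columns $A_i$ linearly independent. Let $N$ be an amount vector with $0<a_i<b_i<\infty$ for all $i$, and let $K$ be the closed convex cone of the data.*

*(a) The axes of every three-dimensional face of $K$ with four facets are spanned by columns of $A$.*

*(b) Every column spans such an axis, provided that no column is a non-negative combination of the others, and that*

$$\sum_{l\notin J}c_lA_l\notin\operatorname{span}(A_j:j\in J)\quad\text{whenever }|J|=3\text{ and all }c_l\in\{a_l,b_l\}.\tag{8}$$

*Hence, among models satisfying all these hypotheses, the data determine $n$ and the columns of $A$ up to order and positive factors.*

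For fixed $A$, condition (8) excludes only finitely many proper linear subspaces of end points $(a,b)$.

*Proof.* The cone $K$ is generated by the zonotope $Q=\sum_i[a_i,b_i]A_i$, which misses the origin. Let $F$ be a three-dimensional face of $K$, exposed by a form $\ell$. It is generated by $Q\cap F$, which is a translate of the sum of the segments $[a_i,b_i]A_i$ with $\ell(A_i)=0$. Since any four columns are independent, $Q\cap F$ is a parallelogram or a parallelepiped.

(a) For a parallelogram, $F$ is a rigid box cone whose axes are two columns.

For a parallelepiped, use its three columns as a basis, changing their signs if necessary. It becomes a box $\prod[\alpha_i,\beta_i]$ with all $\beta_i>0$ and at least one $\alpha_i>0$. There are three possibilities.

- Exactly one $\alpha_i$ is positive. Then $F$ is generated by the face $\{x_i=\alpha_i\}$, and its axes are again columns.
- Exactly two are positive. Then $F$ has four facets $x_i/\beta_i=x_j/\alpha_j$, and at least one more that bounds the third coordinate from below.
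- All three are positive. Then $F$ has six facets.

Only the first possibility gives four facets.

(b) Neither $A_i$ nor $-A_i$ lies in $K$. The image of $K$ modulo $A_i$ is therefore a pointed polyhedral cone of dimension at least three. Choose a form $\ell$ exposing a two-dimensional face of this image.

Then $\ell(A_i)=0$, and $\ell$ exposes a face $F$ of $K$ whose span contains $A_i$. So $F$ has dimension three. Condition (8) excludes a parallelepiped. Hence $Q\cap F$ is a parallelogram with a side parallel to $A_i$. ∎

## 7 Some particular cases

**(1) Three sources.** Let $N_1,N_2$ have density $2x$ on $(0,1)$, and let $N_3$ have density $3x^{-4}$ on $(1,\infty)$. The density of $(N_1/N_3,N_2/N_3)$ on the unit square is

$$\int_1^{1/\max(s,t)}(2sr)(2tr)\,3r^{-4}\,r^2\,dr=12\big(\min(s,t)-st\big).$$

This is a multiple of the Brownian bridge covariance, and it is invariant under $(s,t)\mapsto(1-s,1-t)$. Therefore

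$$[N_1,N_2,N_3]\overset d=[N_3-N_1,\;N_3-N_2,\;N_3].$$

The matrices $(A_1,A_2,A_3)$ and $(-A_1,-A_2,A_1+A_2+A_3)$ produce the same law of rays. So Theorem 1 fails for $n=3$, and deleting $N_2$ shows that it fails for $n=2$. This example uses the freedom of gains and signs in (2).

**(2) Abundances in Gaussian noise.** Let $X=AS+\xi$, with $S$ as in (1) for an amount vector $N$ and $n\ge4$. Let the columns of $A$ be affinely independent, and let $\xi$ be independent centred Gaussian noise with unknown covariance $\Sigma$.

Since $AS$ is bounded,

$$\log Ee^{s\,t\cdot X}=s^2t^{\mathsf T}\Sigma t/2+O(s)\qquad(s\to\infty).$$

This determines $\Sigma$, and hence the law of $AS$. Append a row of ones to $A$ and apply Theorem 1. The added row fixes the scales, so $A$ is determined up to the order of its columns.

**(3) Sources that violate the LCE law.** Let each $N_i$ take the two values $1$ and $t_i$, with the $t_i$ generic and $n\ge4$. Then $S_1$ takes $2^n$ distinct values and determines $S$. So $E[S_2\mid S_1]=S_2$, which is not an affine function of $S_1$. The LCE law fails, while Theorem 1 applies.

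## 8 Conclusions and discussion

Normalization makes independent positive amounts dependent, but with four or more linearly independent spectra it does not destroy identifiability. This answers the global separation question for the abundance model of [3], for strictly positive amounts and without the LCE law. The key fact is that near a ratio facet of the data cone the hidden gain becomes known.

Three questions remain open. We have not treated amounts that vanish with positive probability. We do not know whether three sources can fail to be identifiable when both descriptions must have the form (1). Finally, Theorem 2 gives consistency, but neither a convergence rate nor an efficient algorithm.

## Appendix

**Lemma 6.** *Let $N$ be an amount vector without atoms, with $n\ge4$. Then $[N]$ has no second description by independent positive variables $M_k$ of which one is constant.*

*Proof.* Suppose that $M_1\equiv1$. No other $M_k$ is constant, since $K$ has non-empty interior. Replace $y_k$ by $y_k-a'_ky_1$ for $k\ge2$. Positivity is preserved, because hyperplanes have probability zero. The ratios $y_k/y_1=M_k$ are now independent with lower end point zero. So $K$ is a box cone, with $r$ segments say.

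**Suppose that $2\le r<n-1$.** A half-line factor $k$ gives an isolated facet form, and hence a shared source that is free for $N$. We have $M_k\overset d=N_k/y_1(N)$, and pinning the first description gives $N_k\overset d=RM_k$. The proof of Lemma 3(i) then yields $N\overset d=c\hat M$ for a constant $c$. But $\hat M$ lies in an affine hyperplane, and $N$ does not.

**Suppose that $r=n-1$.** The first description falls under Case 3 of Proposition 1. Its positively correlated ratios would be affine functions of distinct independent $M_k$, which is impossible.

**Suppose that $r\le1$.** Label the sources so that $M_3,\dots,M_n$ are unbounded. The facet forms satisfy $z_k=y_k$ for $k\ge2$, and $y_1=z_1+\beta z_2$ for some $\beta\ge0$.

If $C\subset\{1,2\}$, the direction of $(z_3,\dots,z_n)$ is independent of $x_1/x_2$. Lemma 4, with 1 and 2 exchanged if necessary, gives $z_k=x_k$ for $k\ge3$. Then $(M_3,M_4)\overset d=(N_3,N_4)/y_1(N)$, where $y_1(N)$ is a non-constant function of $(N_1,N_2)$. This contradicts Lemma 2(b).

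Otherwise there is a ratio pair $(i,j)$ with $i\ge3$. Suppose that some $k\ge3$ lies outside it. Pin at $K_{ij}$ while conditioning $y_1/z_i$ to approach a value $\tau$. By (5),

$$(N_k-a_k)/s\overset d=\tau M_k.$$

The amounts with indices in $\{1,2\}\setminus\{j\}$ are unbounded. So either $\tau=0$, or $\tau$ can take infinitely many values. Both are impossible.

Hence $n=4$, and every ratio pair consists of the indices 3 and 4. Then $y_1(N)$ depends only on $(N_1,N_2)$, and

$$(M_i,M_j)\overset d=\big(z_i(N),z_j(N)\big)/y_1(N).$$

This contradicts Lemma 5. ∎
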